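# A Short Proof of Strong Consistency of Local Variable Selection for Nonparametric Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider the system $y_{k+1}=f(\varphi_k)+\varepsilon_{k+1}$, where $\varphi_k$ collects $p$ past outputs and $q$ past inputs. Ren, Zhao and Gao showed that the local linear estimator with bandwidth $b_N$ recovers $f$ and its gradient at a given point with almost sure errors $O(b_N^2)$ and $O(b_N)$. They deduced that thresholding the gradient estimate eventually finds the contributing variables. The setting is that of stationary $\phi$-mixing regressors, iid noise of finite variance, a locally smooth $f$ of polynomial growth, and a slowly decreasing bandwidth. We derive both results from one lemma, proved by a single truncation, the strong law of large numbers and the Azuma–Hoeffding inequality. Like the original proof, ours uses boundedness of the kernel and, when $p=0$, a martingale condition on the noise. Examples show that neither can be omitted.**

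## I. INTRODUCTION

Local methods for identifying the nonlinear autoregressive system with exogenous inputs

$$y_{k+1}=f(y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q})+\varepsilon_{k+1}\tag{1}$$

use only the data near a point of interest, and such data are scarce when $p+q$ is large. It is therefore useful to know which arguments of $f$ matter at that point. Kernel-based selection methods were developed in [2], [3]. Ren, Zhao and Gao [1] proposed to threshold the gradient given by the local linear estimator (LLE) [4]. They established an almost sure rate for the LLE and deduced that the selection is eventually correct with probability one.

The proof in [1] treats the regressors and the noise by different methods. Five kernel averages and their expectations are expanded, with the fluctuations controlled by Collomb's Bernstein inequality for $\phi$-mixing processes [5]. Two noise averages are then bounded by a theorem on double array martingales [6, Theorem 2.9].

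Other almost sure results for local linear estimation from dependent data include the uniform rates of Masry [7] and Hansen [8], and the rates of Matsuoka and Torrent [9] for functional data. These assume more than two moments of the response. The strong consistency result in [10] concerns a recursive variant of the estimator. We know of no proof other than [1] in the setting considered here.

This paper gives a shorter proof of both theorems of [1], with the same rates, noise moments and bandwidth range. It rests on three observations.

First, if $p\ge1$, then $\varepsilon_{k+1}$ is a function of two consecutive regressors. One estimate for mixing sequences therefore covers the regressors, the bias and the noise together. The case $p=0$ takes a few more lines.

Second, the bandwidth condition of [1] tolerates an error of order $N^{3/4}\sqrt{\log N}$ in a sum of $N$ terms. Truncating the noise at $N^{1/4}$ achieves this using only a bound on the size of the terms. No variances, blocks or double array theorems are needed.

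Third, the normal equations require only one limit and one upper bound, so no expectation has to be expanded.

The tools are classical. Truncation followed by an exponential inequality is standard in kernel estimation; see [7], [8]. The martingale route to Hoeffding-type bounds for uniformly mixing sequences is known from [11]–[13], and we prove the case we need. The rescaled normal equations and the passage from the rate to variable selection follow [1]. Our contribution is the reduction of all the stochastic estimates to Lemma 1 below.

Section II recalls the algorithm, and Section III proves the theorems. Section IV contains two examples concerning the hypotheses, and Section V concludes. Lemma 1 is proved in the Appendix.

## II. VARIABLE SELECTION ALGORITHM

Put $n=p+q$ and $\varphi_k=[y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q}]^T$. Fix $\varphi^*\in\mathbb R^n$ and write $\Theta^*=\nabla f(\varphi^*)$.

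*Definition 1 ([1]–[3]):* The $j$-th entry of $\varphi_k$ is a *contributing variable* at $\varphi^*$ if $\Theta^*(j)\ne0$.

**Algorithm 1 ([1]).** Choose $\alpha\in(0,1)$, $\eta>1$, deterministic bandwidths $b_N>0$ and a probability density function (pdf) $w$ on $\mathbb R^n$.

*Step 1.* Let $(\theta_{0,N+1},\theta_{1,N+1})\in\mathbb R\times\mathbb R^n$ be any minimizer of

$$\sum_{k=1}^N w\Big(\frac{\varphi_k-\varphi^*}{b_N}\Big)\big(y_{k+1}-\theta_0-\theta_1^T(\varphi_k-\varphi^*)\big)^2.\tag{2}$$

*Step 2.* For $j=1,\dots,n$, set

$$\tilde\theta_{N+1}(j)=\begin{cases}\theta_{1,N+1}(j),&\text{if }|\theta_{1,N+1}(j)|\ge(\eta-1)b_N^\alpha,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

*Remark 1:* The test in (3) is the test $Q_{j,N+1}\ge\eta$ of [1], where $Q_{j,N+1}=1+|\theta_{1,N+1}(j)|/b_N^\alpha$. The factor $b_N^{-n}$ in the weights of [1] does not affect the minimizer.

## III. THEORETICAL PROPERTIES OF THE ALGORITHM

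We work under the following conditions.

**A1)** The pdf $w$ is bounded, and $w(s)=O(\rho^{\|s\|})$ as $\|s\|\to\infty$ for some $\rho\in(0,1)$. Also, $b_N\to0$ and $Nb_N^{4(n+2)}\ge c_1N^\sigma$ for some $c_1,\sigma>0$.

**A2)** The $\varepsilon_k$ are iid with mean zero and finite variance, and $\varepsilon_{k+1}$ is independent of $\varphi_k$ for each $k$. When $p=0$, we also require that $(\varphi_k,\varepsilon_k)$ be adapted to a filtration $\{\mathscr G_k\}$ with

$$E[\varepsilon_{k+1}\mid\mathscr G_k]=0,\qquad\sup_kE[\varepsilon_{k+1}^2\mid\mathscr G_k]<\infty\quad\text{a.s.}\tag{4}$$

**A3)** The sequence $\{\varphi_k\}$ is stationary and $\phi$-mixing, with coefficients satisfying $\sum_{l\ge1}\phi(l)<\infty$. Its marginal pdf $\pi$ is bounded, and is continuous and positive at $\varphi^*$.

**A4)** The function $f$ is measurable, and $|f(x)|\le c_2(1+\|x\|^m)$ on $\mathbb R^n$ for some $c_2,m>0$.

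**A5)** The second derivatives of $f$ exist near $\varphi^*$ and are continuous at $\varphi^*$.

*Remark 2:* Two items above are used in [1] without appearing in its list of assumptions. Boundedness of $w$ is used in its estimates (35) and (50). Condition (4) is used, for every $p$, when the double array theorem is applied in its Appendix B; we need it only for $p=0$. Section IV shows that both theorems fail if either item is deleted. Everything else in A1)–A5) follows from the listed assumptions of [1]. We do not need its geometric mixing rate, its noise density or its second derivatives of $\pi$. The kernel need not be symmetric or continuous, and $b_N$ need not be monotone.

All the probability in the argument is contained in the next lemma.

*Lemma 1:* Assume A2) and A3). Let $g_N,h_N:\mathbb R^n\to\mathbb R$ be measurable functions, bounded uniformly in $N$. Then

$$\frac1N\sum_{k=1}^N\big[g_N(\varphi_k)+h_N(\varphi_k)\varepsilon_{k+1}\big]=Eg_N(\varphi_1)+O\big(N^{-1/4}\sqrt{\log N}\big)\quad\text{a.s.}\tag{5}$$

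*Proof:* See the Appendix. ∎

*Theorem 1:* Under A1)–A5), almost surely the minimizer of (2) is unique for all large $N$, and

$$\theta_{0,N+1}-f(\varphi^*)=O(b_N^2),\qquad\theta_{1,N+1}-\nabla f(\varphi^*)=O(b_N).\tag{6}$$

*Proof:* Write $b=b_N$ and take $N$ so large that $b\le1$. Put

$$s_k=\frac{\varphi_k-\varphi^*}{b},\qquad X(s)=\begin{bmatrix}1\\ s\end{bmatrix},\qquad R(x)=f(x)-f(\varphi^*)-\Theta^{*T}(x-\varphi^*).$$

By (1), the normal equations of (2) read

$$A_N\begin{bmatrix}\theta_{0,N+1}-f(\varphi^*)\\ b\,(\theta_{1,N+1}-\Theta^*)\end{bmatrix}=B_N,\tag{7}$$

where

$$A_N=\frac1{Nb^n}\sum_{k=1}^Nw(s_k)X(s_k)X(s_k)^T,\qquad B_N=\frac1{Nb^n}\sum_{k=1}^Nw(s_k)X(s_k)\big[R(\varphi_k)+\varepsilon_{k+1}\big].$$

It suffices to show that, almost surely, $A_N$ has an invertible limit and $B_N=O(b^2)$.

We have $|R(\varphi^*+v)|\le C\|v\|^2(1+\|v\|)^m$ for all $v$. For small $v$ this is Taylor's formula and A5), and for the remaining $v$ it follows from A4). Hence

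$$|R(\varphi^*+bs)|\le Cb^2(1+\|s\|)^{m+2}.\tag{8}$$

By A1), the function $w(s)(1+\|s\|)^{m+3}$ is bounded and integrable. So each entry of $wXX^T$, $wXR$ and $wX$, viewed as a function of $x=\varphi^*+bs$, is bounded uniformly in $N$. Lemma 1 therefore applies to every entry of $b^nA_N$ and $b^nB_N$. After division by $b^n$, its error term has order

$$b^{-n}N^{-1/4}\sqrt{\log N}=b^2\big(Nb^{4(n+2)}\big)^{-1/4}\sqrt{\log N}=o(b^2).$$

Substituting $x=\varphi^*+bs$ in the expectations, we obtain, almost surely,

$$A_N=\int w(s)X(s)X(s)^T\pi(\varphi^*+bs)\,ds+o(b^2),\tag{9}$$

$$B_N=\int w(s)X(s)R(\varphi^*+bs)\pi(\varphi^*+bs)\,ds+o(b^2).\tag{10}$$

Since $\pi$ is bounded, (8) and (10) give $B_N=O(b^2)$. Dominated convergence in (9) gives

$$A_N\to\pi(\varphi^*)\int w(s)X(s)X(s)^T\,ds.$$

This limit is positive definite: $\pi(\varphi^*)>0$, and for $z\ne0$ the affine function $z^TX(s)$ vanishes only on a Lebesgue null set. Now (7) yields (6). ∎

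*Theorem 2:* Under A1)–A5), for any $\alpha\in(0,1)$ and $\eta>1$, almost surely

$$\{j:\tilde\theta_{N+1}(j)\ne0\}=\{j:\Theta^*(j)\ne0\}\quad\text{for all large }N,$$

and $\tilde\theta_{N+1}(j)\to\Theta^*(j)$ for every $j$.

*Proof:* Fix a sample path on which (6) holds. If $\Theta^*(j)=0$, then $\theta_{1,N+1}(j)=O(b_N)=o(b_N^\alpha)$, so (3) eventually returns $0$. If $\Theta^*(j)\neq0$, then $\theta_{1,N+1}(j)\to\Theta^*(j)$ while the threshold tends to zero, so (3) eventually returns $\theta_{1,N+1}(j)$. ∎

## IV. EXAMPLES

The examples below justify Remark 2 and are not used in the proofs. Both satisfy every assumption listed in [1]. In both, $f=0$, $\varphi^*=0$ and $b=b_N=N^{-1/20}$, so no variable contributes.

*Example 1 (an unbounded kernel):* Let $p=q=1$, and let all $\varepsilon_k,u_k$ be independent $\mathcal N(0,1)$ variables, so that $\varphi_k=[\varepsilon_k,u_k]^T$. Put $a=[0,1]^T$, and let $\psi(r)=(r\log r)^{-2}$ on $(0,1/e)$ and $\psi(r)=0$ elsewhere. Take the pdf $w(s)$ proportional to $\psi(\|s-a\|)+\psi(\|s+a\|)$. It is supported in $\|s\|\le2$.

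Write $w_k=w(s_k)$ and $t_k=u_k/b$, and let $\bar t$ be the mean of $t_1,\dots,t_N$ with weights $w_k$. The normal equations give

$$L:=\sum_{k=1}^N w_k(t_k-\bar t)\varepsilon_{k+1}=b\,\theta_{1,N+1}^T\sum_{k=1}^N w_k(t_k-\bar t)s_k,$$

and hence $|L|\le8b\|\theta_{1,N+1}\|\sum_kw_k$.

Let $H_N$ be the event that, for each choice of sign, some $k\le N$ satisfies $\|\varphi_k\pm ba\|\le N^{-1/2}$ and $|\varepsilon_{k+1}|\ge1$. For a given $k$ and sign, this has probability at least a constant times $1/N$. The triples $(\varepsilon_k,u_k,\varepsilon_{k+1})$ with $k$ even are independent, so $\Pr(H_N)\ge c_0>0$ for large $N$. On $H_N$, both indices have $w_k\ge cNb^2/\log^2N$, and one of them has $|t_k-\bar t|\ge1/2$.

Condition on all $|\varepsilon_k|$ and $u_k$. This determines $H_N$, the $w_k$ and the $t_k$, and leaves the terms of $L$ with independent symmetric signs. Thus $|L|$ is at least the modulus of its largest term with conditional probability at least $1/2$. Moreover, $E\sum_kw_k=O(Nb^2)$, so Markov's inequality gives $\sum_kw_k\le CNb^2$ outside an event of probability at most $c_0/4$. Therefore, for some $c'>0$ and all large $N$,

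$$\Pr\Big\{\|\theta_{1,N+1}\|\ge\frac{c'}{b\log^2N}\Big\}\ge\frac{c_0}4.$$

With positive probability, the gradient estimates are unbounded and a variable is wrongly selected infinitely often.

*Example 2 ($p=0$ without (4)):* Let $q=1$ and let $w$ be uniform on $[-1,1]$. Take independent $\mathcal N(0,1)$ variables $u_k,v_k$ and an independent symmetric sign $\tau$, and put $\varepsilon_{k+1}=\tau\operatorname{sgn}(u_k)|v_k|$. The noise is iid $\mathcal N(0,1)$, and $\varepsilon_{k+1}$ is independent of $\varphi_k=u_k$.

Let $\mu=E|v_k|$. Lemma 1 applies with $|v_k|-\mu$ in the role of $\varepsilon_{k+1}$, and gives, almost surely,

$$A_N\to\pi(0)\operatorname{diag}(1,1/3),\qquad B_N\to\tau\mu\,\pi(0)\,[0,1/2]^T.$$

By (7), $b\,\theta_{1,N+1}\to3\tau\mu/2\ne0$. The input is wrongly selected for all large $N$.

## V. CONCLUSION

Under A1)–A5), the almost sure rate of the LLE and the consistency of the selection rule of [1] follow from one law of large numbers with a crude rate, applied to the normal equations. The argument discards the variance of the kernel weights, which the bandwidth range of [1] permits. It does not address substantially smaller bandwidths or uniformity in $\varphi^*$.

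## APPENDIX

Besides the strong law for iid variables and the Borel–Cantelli lemma, we quote one result.

*Lemma 2 (Azuma–Hoeffding [14], [15]):* If $D_1,\dots,D_r$ are martingale differences with $|D_j|\le c$ a.s., then for every $t>0$,

$$\Pr\Big\{\Big|\sum_{j=1}^rD_j\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2rc^2}\Big).$$

Let $\mathscr F_j=\sigma(\varphi_1,\dots,\varphi_j)$, with $\mathscr F_0$ trivial. By the definition of $\phi$-mixing, $|\Pr(B\mid A)-\Pr(B)|\le\phi(l)$ whenever $A\in\mathscr F_j$, $\Pr(A)>0$ and $B\in\sigma(\varphi_i:i\ge j+l)$. If $Y$ is measurable with respect to the latter $\sigma$-algebra and $|Y|\le M$, this total variation bound gives $|E[Y\mid A]-EY|\le2M\phi(l)$ for every such $A$. Hence

$$|E[Y\mid\mathscr F_j]-EY|\le2M\phi(l)\quad\text{a.s.}\tag{11}$$

### Proof of Lemma 1

By scaling, assume $|g_N|,|h_N|\le1$. For each $N\ge2$, put

$$T=N^{1/4},\qquad e_k=\varepsilon_k\mathbf 1_{\{|\varepsilon_k|\le T\}},\qquad\xi_k=g_N(\varphi_k)+h_N(\varphi_k)e_{k+1},\qquad S_N=\sum_{k=1}^N(\xi_k-E\xi_k).$$

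Then $|\xi_k|\le2T$ and $|\varepsilon_k-e_k|\le\varepsilon_k^2/T$. By A2), $E[h_N(\varphi_k)\varepsilon_{k+1}]=0$. Together with stationarity and the strong law for $\{\varepsilon_k^2\}$, this gives

$$\Big|\sum_{k=1}^N\big[g_N(\varphi_k)+h_N(\varphi_k)\varepsilon_{k+1}\big]-NEg_N(\varphi_1)-S_N\Big|\le\frac1T\sum_{k=1}^N\big(\varepsilon_{k+1}^2+E\varepsilon_{k+1}^2\big)=O(N^{3/4})\quad\text{a.s.}\tag{12}$$

*Case $p\ge1$.* Here $y_{k+1}$ is the first entry of $\varphi_{k+1}$. So $\varepsilon_{k+1}=y_{k+1}-f(\varphi_k)$, and with it $\xi_k$, is a function of $(\varphi_k,\varphi_{k+1})$. Thus $S_N=\sum_{j=1}^{N+1}D_j$, with martingale differences

$$D_j=\sum_{k=1}^N\big(E[\xi_k\mid\mathscr F_j]-E[\xi_k\mid\mathscr F_{j-1}]\big).$$

The $k$-th term vanishes for $k\le j-2$. Its modulus is at most $4T$ for $k=j-1$ and $k=j$. By (11), its modulus is at most $4T[\phi(k-j)+\phi(k-j+1)]$ for $k>j$. Consequently $|D_j|\le KT$, where $K=8\big(1+\sum_{l\ge1}\phi(l)\big)$. Lemma 2 gives

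$$\Pr\big\{|S_N|\ge2KT\sqrt{(N+1)\log N}\big\}\le2N^{-2}.\tag{13}$$

By the Borel–Cantelli lemma, $S_N=O(N^{3/4}\sqrt{\log N})$ a.s. With (12), this proves (5).

*Case $p=0$.* If $h_N=0$, then $\xi_k$ is a function of $\varphi_k$ and the same argument applies. By linearity, it remains to treat $g_N=0$. Let $\mu_k=E[e_{k+1}\mid\mathscr G_k]$. By (4), $|\mu_k|\le E[\varepsilon_{k+1}^2\mid\mathscr G_k]/T$. Hence $\sum_{k=1}^Nh_N(\varphi_k)\varepsilon_{k+1}$ differs from $\sum_{k=1}^Nh_N(\varphi_k)(e_{k+1}-\mu_k)$ by at most

$$\frac1T\sum_{k=1}^N\big(\varepsilon_{k+1}^2+E[\varepsilon_{k+1}^2\mid\mathscr G_k]\big)=O(N^{3/4})\quad\text{a.s.}$$

The terms $h_N(\varphi_k)(e_{k+1}-\mu_k)$ are martingale differences bounded by $2T$. Their sum therefore satisfies (13) with $K=2$, and (5) follows as before. ∎
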